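\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Price of a Hierarchy of Selfish Stackelberg Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study network games in which finitely many selfish players commit to splittable flows in a sequence of rounds. We compare the social cost of pure subgame perfect equilibria with that of simultaneous play. For affine latencies, $k$ origin--destination pairs and $r\geq2$ rounds, we show that the worst-case ratio is $k^{1-1/(2^{r-1}-1)}$, up to a factor $k^{o(1)}$. The same holds when $k$ counts links. Two rounds cost only a constant factor, while three can cost about $k^{2/3}$.

For polynomial latencies with non-negative coefficients and fixed degree $d$, and any number of rounds, the worst-case ratio for $k$ pairs is $\Theta(k^d)$. The lower bound is attained by games in which every pure subgame perfect equilibrium is that expensive. With one pair and affine latencies, every such equilibrium costs at most twice the optimum. For unsplittable flow, this last ratio is known to be unbounded.
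\end{abstract}

\section{Introduction}

Suppose that several haulage firms share a road network, and that they fix their routing plans at different times. Each firm may divide its traffic among many routes, and cares only about its own delay. A firm that plans early can exploit the reactions of those that plan later. How much does this order of commitment cost the firms as a whole?

Goldberg and Polpinit~\cite{GP} call this cost the \emph{price of selfish Stackelberg leadership} (SSL). For one leader and one follower on parallel links with affine latencies, they place it between $1.057$ and $1.322$. Their main open question is whether general networks allow a much larger cost, possibly one that grows with the network.

We show that for affine latencies the answer is decided by the depth of the hierarchy. One leader, or any number of simultaneous leaders, can do only bounded damage. Once the leaders' followers have followers of their own, the damage can be polynomial in the size of the network, and we determine the exponent for every depth. The cause is that later players can make credible threats against earlier ones, and each round can magnify the threats of the next. Large losses also require many different origin--destination pairs. If all firms travel between the same two places, no order of commitment more than doubles the cost.

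\subsection{Summary of results}

Let $k$ be the number of origin--destination pairs and $r$ the number of rounds. The number of players and their demands are arbitrary. All results concern pure subgame perfect equilibria.

Our main result is for affine latencies. For $r\geq2$ put
\[
\theta_r=1-\frac1{2^{r-1}-1},\qquad\text{so that}\qquad
\theta_2,\theta_3,\theta_4,\theta_5,\ldots=0,\tfrac23,\tfrac67,\tfrac{14}{15},\ldots
\]
The price of SSL is at most $16k^{\theta_r}$ (Theorem~\ref{thm:upperr}). For every $r\geq3$ it can be $k^{\theta_r-o(1)}$, even in acyclic networks, and $2+\log\log k$ rounds suffice for $\Omega(k)$ (Theorem~\ref{thm:lowerr}). These bounds also hold with the number of links in place of $k$.

For polynomial latencies of degree at most $d$ with non-negative coefficients, and any number of rounds, the price is at most $((d+1)k)^d$ (Theorem~\ref{thm:upper}). For $k=d=1$ this is $2$. The order $k^d$ is tight for each $d$, and this does not depend on how ties are broken: we give games that have equilibria, all of which cost $\Omega(k^d)$ times the Nash cost (Theorem~\ref{thm:lower}).

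\subsection{Related work}

Much of the work on Stackelberg routing has a leader who tries to reduce the social cost~\cite{R,BHS}. The closest model to ours is that of~\cite{GP}; see also Correa and Stier-Moses~\cite{CSM}, who study leaders with market power and price-taking followers. Other work on selfish leaders addresses existence~\cite{KS} and computation~\cite{MCG}. For simultaneous play with splittable flow, the price of anarchy is bounded in terms of the degree alone~\cite{CCSM,RS}.

Paes Leme et al.~\cite{PST} introduced the sequential price of anarchy. For \emph{unsplittable} flow with affine latencies, exact values are known for small numbers of players (see~\cite{BUW} and its references). Correa et al.~\cite{CJKU} prove a lower bound of $\Omega(\sqrt n)$ for $n$ players with a common origin and destination. Theorem~\ref{thm:upper} shows that this effect disappears when flow is splittable. We know of no earlier bounds for splittable flow in general networks with many rounds of selfish commitment.

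Our lower bounds take from~\cite{CJKU} the idea that later players can punish a deviator by congesting his links. Building large threats out of small ones is familiar from finitely repeated games~\cite{BK}. The new difficulty is that a player with splittable flow prefers to spread it out, whereas a punishment must be concentrated. The proof of Theorem~\ref{thm:upper} uses the potential of Beckmann et al.~\cite{BMW} and a standard smoothness inequality, much as in analyses of online and priority-based routing~\cite{HHP,FOV}.

\subsection{Model, Notation and Terminology}

We have a directed network with $m$ links. The latency $\ell_e$ of link $e$ is a polynomial with non-negative coefficients and degree at most $d$, where $d\geq1$. Each player has an origin, a destination and a positive demand. There are $k$ distinct origin--destination pairs, or \emph{commodities}.

An action of player $i$ divides his demand among the simple paths from his origin to his destination. We identify it with its vector $x^i$ of link flows. If $f=\sum_ix^i$, then player $i$ pays $x^i\cdot\ell(f)=\sum_ex^i_e\ell_e(f_e)$. The \emph{social cost} is $C(f)=f\cdot\ell(f)$, and $C_{SE}$ is its minimum value.

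\begin{definition}
A \emph{hierarchy} partitions the players into rounds $1,\ldots,r$. The players of a round move simultaneously, having seen all earlier actions. An \emph{SSL solution} is a pure subgame perfect equilibrium of this game.
\end{definition}

\begin{definition}
The \emph{price of SSL} is the supremum of $C_{SSL}/C_{NE}$ over SSL solutions. Here $C_{SSL}$ is the social cost of the solution, and $C_{NE}$ is that of a pure Nash equilibrium of the simultaneous game.
\end{definition}

We use three known facts.
\begin{enumerate}
\item After any history, the last round has a pure Nash equilibrium~\cite{Rosen}. By convexity, the equilibrium condition is that each player $i$ uses only paths of least \emph{marginal cost} $\sum_e(\ell_e(f_e)+x^i_e\ell'_e(f_e))$.
\item Every pure Nash equilibrium satisfies $C_{SE}\leq C_{NE}\leq c_dC_{SE}$, where $c_1=3/2$ and $c_d$ depends only on $d$~\cite{CCSM,RS}.
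\item A finite-horizon game of perfect information, with compact action sets in Euclidean space and continuous costs, has a pure subgame perfect equilibrium~\cite{H}.
\end{enumerate}
By the second fact it suffices to bound $C_{SSL}/C_{SE}$, whichever Nash equilibrium is chosen. Our upper bounds apply to every SSL solution that exists, and for our lower bounds we prove existence. Logarithms are to base $2$.

For affine latencies $\ell_e(f_e)=a_ef_e+b_e$, write $\langle x,y\rangle=\sum_ea_ex_ey_e$ and $\|x\|=\sqrt{\langle x,x\rangle}$. Then player $i$ pays $\langle x^i,f\rangle+b\cdot x^i$.

\section{Bounding the Price of a Selfish Hierarchy}

Section~\ref{sec:last} describes how the last round reacts to earlier flow, and Section~\ref{sec:ladder} sets up the structure that magnifies threats. The two lower bounds follow in Sections~\ref{sec:every} and~\ref{sec:lowerr}. Section~\ref{sec:quick} gives a short upper bound for any number of rounds, and Section~\ref{sec:upperr} gives the exponent $\theta_r$. Of the earlier material, the upper bounds use only Lemma~\ref{lem:last}.

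We describe a network by listing each player's \emph{intended routes} as sequences of named links. Every named link has its own two end nodes, and every player has his own origin and destination. Two of these objects are joined by a link of zero latency whenever they are consecutive on some intended route. Players may use any path of the resulting network. Unintended paths are dealt with in Appendix~\ref{app:paths}.

\subsection{Properties of the Last Round}\label{sec:last}

\begin{lemma}\label{lem:last}
Let latencies be affine. Let $X,X'$ be two flows committed before the last round, and let $Z,Z'$ be total flows in corresponding equilibria of that round. Then $\|Z-Z'\|\leq\|X-X'\|$. This also holds if each player is restricted to a fixed subset of his paths.
\end{lemma}

\begin{proof}
Let $u^i$ and $v^i$ be the actions of a last-round player in the two equilibria. Optimality gives
\[
\langle Z+u^i,v^i-u^i\rangle+b\cdot(v^i-u^i)\geq0,\qquad
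\langle Z'+v^i,u^i-v^i\rangle+b\cdot(u^i-v^i)\geq0 .
\]
Adding these yields $\langle Z-Z',u^i-v^i\rangle\leq0$. Summing over $i$ gives $\|Z-Z'\|^2\leq\langle Z-Z',X-X'\rangle$. Now apply Cauchy--Schwarz.\qed
\end{proof}

In particular, the final latencies are uniquely determined by the committed flow, and are continuous in it. Even so, the last round can penalise an earlier player for splitting his flow.

\begin{definition}
Let $P$ be a player with demand $w$ who moves before the last round, and let $e$ be a link on some of his routes. A \emph{latch of strength $\lambda$} on $e$ consists of:
\begin{itemize}
\item a \emph{trigger} link of latency $\lambda f/w$, inserted just before $e$ on $P$'s routes;
\item twelve \emph{toll} links of latency $13\lambda f/w$, inserted in series at the start of all of $P$'s routes;
\item twelve last-round \emph{helpers} with demand $w/78$, one for each toll link. A helper's first route is his toll link. His second is the trigger followed by a link of constant latency $77\lambda/6$.
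\end{itemize}
\end{definition}

\begin{lemma}\label{lem:latch}
In an acyclic network, helpers in equilibrium use only intended routes. Suppose also that all of $P$'s flow crosses the toll links, a fraction $x$ of it crosses the trigger, and only $P$ and the twelve helpers use the latch. Then $P$ pays $w\lambda\psi(x)$ on the latch, for a fixed function $\psi$ with
\[
\psi(x)\geq156+3x+x(1-x),
\]
and equality holds for $x\in\{0,1\}$.
\end{lemma}

The calculation is in Appendix~\ref{app:latch}.

\subsection{A Ladder of Threats}\label{sec:ladder}

A \emph{ladder} has levels $1,\ldots,h$, and higher levels move earlier. Its other parameters are a power of two $n$ and a real number $\tau\geq1$. Put $K=2^{2d+1}$, $R=2^{d+1}K$, $D_0=1$ and
\[
n_j=n2^{j-h},\qquad \rho_j=R\,\tau^{(1+1/d)^{h-j}},\qquad D_j=\rho_jD_{j-1},\qquad p_j=K^{1-j}.
\]
We require $\rho_1\leq n_1$, which implies $\rho_j\leq n_j$ for all $j$.

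Level $j$ has $n_j$ players, each with demand $w_j=D_j/n_j$. Each of them has a \emph{home link} of latency $p_j(f/D_{j-1})^d$. Thus the whole of level $j-1$, acting together, can raise the latency of one such link above $p_j$. We have
\begin{equation}\label{eq:w}
w_j\leq D_{j-1},\qquad w_{j+1}/w_j=\rho_{j+1}/2\geq16 .
\end{equation}

A player alone on his home link has latency $u_j=p_j(\rho_j/n_j)^d\leq p_j$. If this holds throughout level $j$, that level pays $E_j=D_ju_j$ on its home links. Since $\rho_{j+1}^{d+1}=R\rho_j^d$, we get $E_{j+1}/E_j=R/(2^dK)=2$. Hence
\begin{equation}\label{eq:ladder}
\sum_{j=1}^hE_j\leq2K(R\tau/n)^dJ,\qquad\text{where }J=p_{h+1}D_h .
\end{equation}
In both lower bounds, threats make the top level pay $\Omega(J)$.

\subsection{A Lower Bound for Every Equilibrium}\label{sec:every}

\begin{theorem}\label{thm:lower}
Fix $d\geq1$. For every large $k$ there is a game with at most $k$ players, on an acyclic network with latencies of degree at most $d$, which has an SSL solution and in which every SSL solution costs $\Omega(k^d)\,C_{SE}$. Every round except the last contains a single player.
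\end{theorem}

In this subsection, implied constants may depend on $d$. Take $n$ large, and let $h$ be the least integer with $(1+1/d)^{h-1}\geq\log n$. Then $2^h$ is polylogarithmic in $n$, so $n_1\geq R$. Choose $\tau$ so that $\rho_1=n_1$. Then $1\leq\tau\leq2$ and $w_1=D_0$.

Add a level $h+1$ with one nominal member. He has no flow, but has a home link of latency $p_{h+1}(f/D_h)^d$. Put $\mu_j=8^j\mu$, with $\mu>0$ so small that $\mu_j\leq u_j/2^{d+2}$ for all $j\leq h$.

\paragraph{The players.}
For each $j\leq h$, let $i$ range over level $j$ and $q$ over level $j+1$. Create links $A_i$, $S_{iq}$ and $B_q$, each of latency $\mu_jf/w_j$. There is one exception: for $j=1$, the link $A_i$ is $i$'s home link.
\begin{itemize}
\item Player $i$ crosses his home link. He then either finishes, which we call going \emph{direct}, or continues over some $S_{iq}$ and $q$'s home link. Let $s_{iq}$ be the fraction of his flow on $S_{iq}$.
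\item \emph{Judge $j$} has demand $w_j$. He can \emph{accuse} $i$ by taking a route $A_i,S_{iq},B_q$. He can also \emph{acquit}, by taking a link whose constant latency is fixed below. He has a latch of strength $3\alpha_j$ on each $A_i$ and each $B_q$, where $\alpha_j=d2^{d-1}u_j$.
\item If $j<h$, each $q$ has a \emph{guard} with demand $w_j$. The guard chooses between the route $A_q,B_q$ and a link of constant latency $6\mu_j$.
\end{itemize}
The order of play is level $h$, judge $h$, level $h-1$, and so on down to judge $1$, one player at a time. Guards and helpers form the last round. We regard the member of level $h+1$ as accused by a nominal judge $h+1$ who uses a single route.

Consider the guard of $q$. If all of judge $j+1$'s flow is on $A_q$, that link has latency at least $8\mu_j$, so the guard avoids it entirely. If none is, then by (\ref{eq:w}) the guard's marginal cost on $A_q,B_q$ is at most
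\[
2\mu_{j+1}w_j/w_{j+1}+3\mu_j\leq4\mu_j ,
\]
so he sends everything that way. Neither conclusion depends on what judge $j$ does.

Suppose, then, that judge $j+1$ uses a single route. Let $\chi_q=0$ if he accuses $q$, and $\chi_q=1$ otherwise. If judge $j$ sends everything over $A_i,S_{iq},B_q$, he pays a constant plus $\mu_j(s_{iq}+\chi_q)$ per unit. We choose the latency of acquittal so that this route costs
\begin{equation}\label{eq:judge}
\mu_j\bigl(s_{iq}+\chi_q-\tfrac34\bigr)
\end{equation}
per unit more than acquitting with all his flow. The required latency is $18\alpha_j+\frac{15}4\mu_j$ for $j>1$, and $18\alpha_1+2^du_1+\frac{11}4\mu_1$ for $j=1$. In both cases it is $O(u_j)$.

\begin{lemma}\label{lem:judge}
Fix an SSL solution. After any history in which judge $j+1$ has used a single route, judge $j$ uses a single route.
\end{lemma}

\begin{proof}
Let judge $j$ send fractions $x_i$, $x_{iq}$ and $z_q$ over $A_i$, $S_{iq}$ and $B_q$. We compare his cost per unit of demand with the corresponding weighted average of his single-route costs.

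On any one of these links, carrying a fraction $x$, his cost is at least its share of that average minus $\alpha_jx(1-x)$. For $S_{iq}$ and $B_q$, this holds because the other flow on the link is fixed. For $A_i$ with $j>1$, it holds because the guard's flow is non-negative, and is zero when $x=1$. For $A_i$ with $j=1$, it follows from $(1+x)^d\geq2^d-d2^{d-1}(1-x)$.

Put $V=\sum_ix_i(1-x_i)+\sum_qz_q(1-z_q)$. Since $1-x_{iq}\leq(1-x_i)+(1-z_q)$, we have $\sum_{i,q}x_{iq}(1-x_{iq})\leq V$. So splitting saves at most $2\alpha_jV$ on these links. By Lemma~\ref{lem:latch}, it loses at least $3\alpha_jV$ on the latches. An optimal action therefore has $V=0$, and so is a single route.\qed
\end{proof}

\begin{lemma}\label{lem:obey}
Fix an SSL solution, and a history ending with judge $j+1$ using a single route. If he acquitted, all of level $j$ then go direct. If he accused $q$, then $s_{iq}\geq\frac34$ for every $i$ in level $j$.
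\end{lemma}

\begin{proof}
We use induction on $j$. Whatever level $j$ does, judge $j$ uses a single route by Lemma~\ref{lem:judge}. The flow that other players then put on $i$'s home link is
\begin{itemize}
\item zero if judge $j$ acquits;
\item at least $\frac34D_{j-1}$ if he accuses $i$;
\item at most $\frac14D_{j-1}$ if he accuses someone else.
\end{itemize}
For $j>1$ this is the inductive hypothesis. For $j=1$ it holds because judge $1$ himself puts $D_0$ on the home link of the accused.

Suppose that judge $j+1$ acquitted. Then (\ref{eq:judge}) is always positive, so judge $j$ acquits whatever level $j$ does. Going direct is therefore strictly best.

Suppose that he accused $q$. By (\ref{eq:judge}), a player who chooses $s_{iq}=1$ is never accused. By (\ref{eq:w}), $q$'s home link has latency at most $2^dp_{j+1}=p_j/2^{d+1}$. Writing $\omega=w_j/D_{j-1}$, such a player pays per unit at most
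\[
p_j(\omega+\tfrac14)^d+\mu_j+p_j/2^{d+1}
<p_j(\omega+\tfrac14)^d+p_j/2^d\leq p_j(\omega+\tfrac34)^d .
\]
An accused player pays at least the right-hand side. So nobody is accused in equilibrium, and judge $j$ acquits. By (\ref{eq:judge}), this requires $s_{iq}\geq\frac34$ for all $i$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The intended routes of the last round contain only affine links. By Lemma~\ref{lem:last}, substituting its equilibrium leaves a game of perfect information with continuous costs. Hence an SSL solution exists.

By Lemma~\ref{lem:obey} with $j=h$, every solution puts at least $\frac34D_h$ on the home link at level $h+1$. It therefore costs at least $(3/4)^{d+1}J$.

Now let ladder players go direct, judges acquit, guards take their constant links and helpers take their toll links. Judge $j$, his at most $3n_j$ latches and the guards of level $j+1$ contribute $O(n_jw_ju_j)=O(E_j)$. By (\ref{eq:ladder}), $C_{SE}=O(J/n^d)$. There are $O(n)$ players, so we can take $n=\Theta(k)$.\qed
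\end{proof}

\subsection{A Lower Bound with $r$ Rounds}\label{sec:lowerr}

\begin{theorem}\label{thm:lowerr}
For every $r\geq3$ and every large $k$, there is a game with affine latencies on an acyclic network, with at most $r$ rounds, $k$ players and $k$ links, that has an SSL solution with
\[
C_{SSL}/C_{SE}\geq k^{\theta_r}\,2^{-O((\log\log k)^2)} .
\]
If $r\geq2+\log\log k$, the ratio is $\Omega(k)$. The implied constants are absolute.
\end{theorem}

We use a ladder with $d=1$, so that $K=8$ and $R=32$. It has $h=\min\{r-2,\lfloor\log\log n\rfloor\}$ levels, each moving in a single round. We fix $\tau$ later. Two rounds remain in which to direct one unit of flow onto any chosen home link of level $1$. A latch for each such link would be too expensive, so we build a \emph{selector} with far fewer latches.

\paragraph{The pointers.}
A \emph{pointer of order $g$} is a last-round player with one route for each \emph{index} $s\in\{0,1\}^g$. All links on these routes have latency $f$. If $g=1$, route $s$ consists of \emph{input link} $s$ followed by \emph{output link} $s$.

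If $g\geq2$, write $s=(s',s'')$, with parts of lengths $\lceil g/2\rceil$ and $\lfloor g/2\rfloor$. Route $s$ first descends a binary tree, crossing one link for each non-empty prefix of $s'$, shortest first. It then crosses output link $s$. Finally it ascends a second binary tree, crossing one link for each non-empty prefix of $s''$, longest first.

The links in a given position on a pointer's routes form a \emph{layer}. Two links of a layer are \emph{siblings} if their labels differ only in the last bit. Each tree layer whose labels have length $t$ is also the output layer of a new pointer of order $t$, called a \emph{child}.

Start from a \emph{root} pointer with demand $1$ and order $H=\log(2n_1)$. Give each child $Q=2H+3$ times his parent's demand. Each pointer has at most $H$ children, and the recursion has depth at most $\Delta=\lceil\log H\rceil$.

\paragraph{The enforcer.}
The \emph{enforcer} has demand $v=Q^{\Delta+1}$, and moves alone just before the last round. He visits the pointers of order $1$ in a fixed order. At each, he crosses either input link and then a new \emph{barrier} link. He has a latch of strength $v$ on every input link.

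Let $W$ be the total demand of the pointers, the enforcer and the helpers. Give each barrier constant latency $5W$. There are at most $Q^\Delta\leq W$ pointers, and
\[
W\leq3Q^{2\Delta+1}=2^{O((\log\log n)^2)} .
\]
Every pointer other than the root has order at most $\lceil H/2\rceil$. So the selector has $O(2^H+W2^{H/2})=O(n)$ links.

\begin{lemma}\label{lem:selector}
Consider the selector alone, with a fixed extra flow of at most $1$ on each output link of the root. For each of these links, the enforcer has an optimal action after which the root sends all his flow over that link.
\end{lemma}

\begin{proof}
A pointer of order $1$ has marginal cost at most $4W$ on an intended route, so he never crosses a barrier. By Appendix~\ref{app:paths}, only intended routes are used, and Lemma~\ref{lem:latch} applies.

If the enforcer sends a fraction $x$ over an input link, he pays at least $v^2(\psi(x)+x^2)\geq v^2(156+4x)$ on that link and its latch. The fractions on each pair of input links sum to $1$, and the barrier costs are fixed. This gives a lower bound on his cost that is independent of his action. It is attained whenever he uses a single route that no pointer shares.

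Give the root the desired index. Recursively, give each child the index of the sibling of the link that his parent uses in their common layer. At each pointer of order $1$, let the enforcer take the input link that the pointer does not take.

A pointer with demand $w$ now shares no link of his route with another selector player. So his marginal cost there is at most $2w(H+1)+1\leq Qw$. Any other intended route of his contains the sibling of one of his tree links or of his input link: look at the first bit where the indices differ. That sibling carries at least $Qw$. The pointers are therefore in equilibrium, and by Lemma~\ref{lem:last} every equilibrium has these link loads. The enforcer attains his lower bound.\qed
\end{proof}

\paragraph{The network.}
The home links of level $1$ have latency $f$. Identify them with half of the root's output links, and call the other half \emph{spare}.

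A player at level $j<h$ crosses his home link. He then either finishes (goes direct), or crosses any one home link of level $j+1$. The latter routes enter and leave through two zero-latency hub links common to level $j$, which keeps the number of links $O(n)$.

Let $M$ be the least power of two with $(M-1)p_{h+1}\geq700W^2$. Then $M\leq1500\cdot8^hW^2\leq n$ for large $n$. Divide level $h$ into $M$ equal groups, and give each group a \emph{jam link} of latency $Mp_{h+1}f/D_h$. A player at level $h$ has just two routes: his home link, or his group's jam link.

Finally, give every selector player one further route, the \emph{chain}. It consists of the $M$ jam links in series, and contains no toll links. The chain lets the social optimum avoid the selector, but in equilibrium level $h$ will congest it.

\begin{lemma}\label{lem:chain}
Suppose that all but at most one of the players at level $h$ send all their flow over their jam links. Then the conclusion of Lemma~\ref{lem:selector} holds in the full game, whatever the lower levels do.
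\end{lemma}

\begin{proof}
The chain has latency at least $(M-1)p_{h+1}\geq700W^2$. A pointer has a selector route of marginal cost at most $3W^2$, and a helper has one of marginal cost at most $26W$. So the last round avoids the chain, and Lemma~\ref{lem:last} applies to the remaining links.

Suppose that the enforcer has flow $\varepsilon>0$ on the chain, and move it to one of his selector routes. The slopes of all his selector links sum to at most $316W$, and his barriers sum to at most $5W^2$. So the moved flow pays at most $321W^2\varepsilon$.

By Lemma~\ref{lem:last}, the final flow off the chain changes by at most $\varepsilon\sqrt{316W}$ in norm. His other flow has norm at most $W\sqrt{316W}$, so its cost rises by at most $316W^2\varepsilon$. He saves at least $700W^2\varepsilon$, so the move is profitable.

Thus he avoids the chain too. The ladder puts at most $w_1\leq1$ on each output link of the root, and nothing elsewhere in the selector. So Lemma~\ref{lem:selector} applies.\qed
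\end{proof}

\begin{proof}[of Theorem~\ref{thm:lowerr}]
Put $\Lambda=(1500W^3)^2$, which does not depend on $\tau$, and let
\[
\tau=(n\Lambda)^{1/(2^{h+1}-1)} .
\]
For large $n$ we have $\rho_1\leq32(n\Lambda)^{1/3}\leq n/\log n\leq n_1$, as the ladder requires.

We now prescribe strategies. A \emph{deviator} is a player whose action differs from his prescribed one. Level $h$ sends everything over the jam links, and the last round always plays a Nash equilibrium. If level $h$ has at most one deviator, the other players act as follows.
\begin{itemize}
\item Level $j<h$ sends everything over the home link of the lowest-numbered deviator at level $j+1$. If there is none, it goes direct.
\item The enforcer directs the root to the home link of the lowest-numbered deviator at level $1$. If there is none, he directs the root to a spare link.
\end{itemize}
If level $h$ has two or more deviators, the lower levels go direct regardless of one another. The enforcer then takes an optimal action that depends only on level $h$'s flows. One exists by Lemma~\ref{lem:last} and compactness, since the lower levels cannot change the flow on any link that selector players can use.

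We check that nobody gains by deviating. The enforcer's action is optimal, by Lemma~\ref{lem:chain} or by definition. After two or more deviations at level $h$, a player at a lower level cannot affect the flow on his home link, so going direct is optimal. After at most one, a player at level $j<h$ pays at most $u_j+2p_{j+1}$ per unit if he complies. He pays at least $u_j+p_j$ if he deviates. Lastly, a player at level $h$ who moves $\varepsilon>0$ to his home link saves at most $2p_{h+1}\varepsilon$ on the jam link, and pays at least $p_h\varepsilon$ at home. So this is an SSL solution, and it costs at least $J$.

For comparison, let ladder players use only their home links, and send all selector players over the chain. The chain then costs $(MW/D_h)^2J$. Since $D_h=32^h\tau^{2^h-1}$, this is at most
\[
\Lambda\,\tau^{-(2^{h+1}-2)}J=(\tau/n)J .
\]
Together with (\ref{eq:ladder}), this gives $C_{SE}\leq513(\tau/n)J$. Hence $C_{SSL}/C_{SE}\geq n/(513\tau)$.

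If $h=r-2$, this is at least $n^{\theta_r}/(513\Lambda)$. If $h=\lfloor\log\log n\rfloor$, then $\tau=O(1)$ and it is $\Omega(n)$. There are $h+2$ rounds, and $O(n)$ players and links, so we can take $n=\Theta(k)$.\qed
\end{proof}

\subsection{Quick Upper Bound for Any Number of Rounds}\label{sec:quick}

Fix a socially optimal flow $Y=\sum_cY^c$, where $Y^c$ is the flow of commodity $c$. If player $i$ holds a share $\sigma_i$ of the demand of commodity $c$, put $y^i=\sigma_iY^c$. This is an action available to $i$. Note that $\sum_iy^i=Y$ and $\sum_i\sigma_i=k$.

A player who switches to $y^i$ may provoke a very different continuation. We therefore bound all the plays that arise from such switches at once.

\begin{theorem}\label{thm:upper}
With latencies of degree at most $d$, every SSL solution of every hierarchy satisfies $C_{SSL}\leq((d+1)\kappa)^d\,C_{SE}$, where $\kappa=\min\{k,m\}$.
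\end{theorem}

\begin{proof}
For a set $A$ of players, let \emph{play $A$} be the play in which each $i\in A$ uses $y^i$ and everyone else follows his equilibrium strategy. Let $Z^A$ be its total flow. Put
\[
T_i=\max_A\ y^i\cdot\ell(Z^A),\qquad T=\sum_iT_i .
\]
Suppose that every member of $A$ moves before $i$'s round. Then $i$ pays at most $T_i$ in play $A$, because by deviating in that subgame he could bring about play $A\cup\{i\}$. Taking $A=\emptyset$ gives $C_{SSL}\leq T$.

Now take any $A$. Let $F_t$ be the flow sent in rounds $1,\ldots,t$ of play $A$ by players outside $A$. Consider such a player $i$ in round $t$, with action $x^i$. Let $A'$ consist of the members of $A$ who move before round $t$. All the actions that make up $F_t$ also occur in play $A'$. Hence
\[
x^i\cdot\ell(F_t)\leq x^i\cdot\ell(Z^{A'})\leq T_i .
\]
Let $\Phi(f)=\sum_e\int_0^{f_e}\ell_e$. Since latencies are non-decreasing,
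\[
\Phi(Z^A)\leq\sum_t(F_t-F_{t-1})\cdot\ell(F_t)+\sum_{i\in A}y^i\cdot\ell(Z^A)\leq T .
\]
As $C\leq(d+1)\Phi$, we conclude that
\begin{equation}\label{eq:all}
C(Z^A)\leq(d+1)T\qquad\text{for every }A .
\end{equation}

Put $\eta=d/((d+1)^2\kappa)$ and $\beta=(d+1)^{d-1}\kappa^d$. For all $y,z\geq0$,
\begin{equation}\label{eq:smooth}
y\,\ell_e(z)\leq\eta\,z\,\ell_e(z)+\beta\,y\,\ell_e(y).
\end{equation}
Indeed, it suffices to treat a monomial $z^t$ with $t\leq d$, and $y=1$. Then $z^t(1-\eta z)$ is at most $1\leq\beta$ for $z\leq1$. For $z\geq1$ it is at most $\max_zz^d(1-\eta z)=\beta$.

Suppose that $\kappa=k$. For a player $i$ of commodity $c$, (\ref{eq:all}) and (\ref{eq:smooth}) give $T_i\leq\sigma_i(\eta(d+1)T+\beta C(Y^c))$. Since $\sum_cC(Y^c)\leq C_{SE}$, summing yields
\begin{equation}\label{eq:T}
T\leq\kappa\eta(d+1)T+\beta C_{SE}=\tfrac d{d+1}T+\beta C_{SE}.
\end{equation}
If instead $\kappa=m$, put $z_e=\max_AZ^A_e$. Then $T\leq\sum_eY_e\ell_e(z_e)$, and $z_e\ell_e(z_e)\leq(d+1)T$ by (\ref{eq:all}). So (\ref{eq:smooth}) again gives (\ref{eq:T}). In either case $T\leq(d+1)\beta C_{SE}$, as claimed.\qed
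\end{proof}

\begin{corollary}
With affine latencies and a common origin and destination, every SSL solution costs at most $2C_{SE}$, for any network, demands and hierarchy.
\end{corollary}

\subsection{An Upper Bound with $r$ Rounds}\label{sec:upperr}

\begin{theorem}\label{thm:upperr}
With affine latencies and at most $r$ rounds, where $r\geq2$, every SSL solution satisfies $C_{SSL}\leq16\,\kappa^{\theta_r}C_{SE}$, where $\kappa=\min\{k,m\}$.
\end{theorem}

\begin{proof}
If $C_{SE}=0$, apply Theorem~\ref{thm:upper}. Otherwise rescale the latencies so that $C_{SE}=1$. Since flows are non-negative,
\begin{equation}\label{eq:y}
\|Y\|\leq1,\qquad\sum_i\bigl(\|y^i\|^2+b\cdot y^i\bigr)\leq1,\qquad\sum_i\|y^i\|\leq\sqrt\kappa .
\end{equation}
For the last inequality, the sum equals $\sum_c\|Y^c\|\leq\sqrt k\,\|Y\|$. It is also at most $\sum_e\sqrt{a_e}\,Y_e\leq\sqrt m\,\|Y\|$.

Put $L=\kappa^{\theta_r/2}$, and $g_j=\kappa(L/\kappa)^{2^{2-j}}$ for $2\leq j\leq r$. The definition of $\theta_r$ gives
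\[
1\leq L=g_2\leq g_3\leq\cdots\leq g_r=L^2,\qquad g_j=\sqrt{\kappa g_{j-1}} .
\]
We prove the following claim by induction on $j$. The theorem is the case of the empty history, with $j=r$ and $\lambda=1$.

\medskip\noindent\emph{Claim.} Suppose that at most $j$ rounds remain, and that the committed flow $X$ satisfies $\|X\|\leq\lambda L$ with $\lambda\geq1$. Then in the equilibrium continuation, the remaining players pay a total of $\Gamma\leq16\lambda g_j$.
\medskip

Let $x^i$ be their actions, let $U$ be their total flow, and put $Z=X+U$. Write $\Gamma=\gamma\lambda g_j$, and note that $\|U\|^2\leq\Gamma$.

First let $j=2$. If a remaining player $i$ switches to $y^i$, the final flow changes by at most $\|y^i-x^i\|$ in norm. This is immediate in the last round, and follows from Lemma~\ref{lem:last} in the round before. So his equilibrium cost is at most
\[
\langle y^i,Z\rangle+\|y^i\|^2+\|y^i\|\,\|x^i\|+b\cdot y^i .
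\]
Sum over $i$, using (\ref{eq:y}), Cauchy--Schwarz and $\sum_i\|x^i\|^2\leq\|U\|^2$. This gives
\[
\Gamma\leq\|Z\|+1+\|U\|\leq2\lambda L+2\sqrt\Gamma .
\]
Hence $\gamma\leq2+2\sqrt\gamma$, and so $\gamma<8$.

Now let $j\geq3$, and put $\lambda'=\lambda(2+\sqrt\gamma)$. Since $g_j\leq L^2$,
\[
\|Z\|+1\leq\lambda L+\sqrt{\gamma\lambda g_j}+1\leq\lambda'L .
\]
Suppose that a remaining player $i$ switches to $y^i$. At the end of his round, the committed flow is at most $Z+y^i$ on every link, so its norm is at most $\lambda'L$. At most $j-1$ rounds remain. By induction, the flow $U^i$ sent in those rounds satisfies $\|U^i\|^2\leq16\lambda'g_{j-1}$.

His equilibrium cost is at most $\langle y^i,Z+y^i+U^i\rangle+b\cdot y^i$. Summing and using (\ref{eq:y}),
\[
\Gamma\leq\|Z\|+1+4\sqrt{\kappa\lambda'g_{j-1}}\leq\bigl(\lambda'+4\sqrt{\lambda'}\bigr)g_j .
\]
Dividing by $\lambda g_j$ gives
\[
\gamma\leq2+\sqrt\gamma+4\sqrt{2+\sqrt\gamma} .
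\]
The ratio of the right-hand side to $\gamma$ is decreasing in $\gamma$. At $\gamma=16$ the right-hand side is $6+4\sqrt6<16$. Hence $\gamma<16$.\qed
\end{proof}

\section{Conclusions}

For affine latencies, we have found the exponent of the price of selfish leadership at every depth of hierarchy, in terms of both commodities and links. The growth with network size that Goldberg and Polpinit asked about begins at exactly three rounds. Without a limit on rounds, the price is $\Theta(k^d)$ for each fixed degree $d$.

Several questions remain. We do not know whether the constant $2$ for one commodity is tight, or whether the factor $k^{o(1)}$ in Theorem~\ref{thm:lowerr} can be removed. That theorem relies on the enforcer's indifference, so unlike Theorem~\ref{thm:lower} it concerns only the worst equilibrium. For a fixed number of rounds, it would be interesting to find the exponent for the best equilibrium, and the exponents for $d>1$.

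\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:latch}}\label{app:latch}

By acyclicity, an unintended path of a helper starts with his toll link and ends with the whole of his second route. Moving its flow to the second route strictly lowers his cost. So no such path is used.

Rescale so that $w=\lambda=1$. Suppose that each helper sends $t$ over his toll link. His marginal costs on the two routes are
\[
13(1+2t)\qquad\text{and}\qquad x+13\bigl(\tfrac1{78}-t\bigr)+\tfrac{77}6=13+x-13t .
\]
So $t=\min\{x,\frac12\}/39$ is an equilibrium. By Lemma~\ref{lem:last}, every equilibrium has the same latencies. Player $P$ pays
\[
\psi(x)=156+4\min\{x,\tfrac12\}+x^2+12x\bigl(\tfrac1{78}-t\bigr).
\]
Thus $\psi(0)=156$ and $\psi(1)=159$. The last term is non-negative, so
\[
\psi(x)-156-3x\geq2\min\{x,1-x\}-x(1-x)\geq x(1-x).
\]
\qed

\subsection{Unintended Paths}\label{app:paths}

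Origins have no incoming links, and destinations have no outgoing links. Helpers are covered by Lemma~\ref{lem:latch}, so we consider the other players.

\paragraph{The network of Section~\ref{sec:every}.}
Apart from latches and constant links, the possible successions of named links are
\[
\text{home}_i\to S_{iq},\quad A_i\to S_{iq},\quad S_{iq}\to\text{home}_q,\quad S_{iq}\to B_q,\quad A_i\to B_i ,
\]
where $q$ is one level above $i$. The links $B_q$ and the constant links lead only to destinations. Toll links and triggers add only initial segments to these paths, or subdivide a step. Levels never decrease along a path, and the network is acyclic.

A player at level $j$ must finish at his own home link, or at one of level $j+1$. A judge $j$ who does not acquit must finish at some $B_q$ with $q$ in level $j+1$. A guard who enters $A_q$ must finish at $B_q$. By the list above, only the intended routes do so.

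\paragraph{The network of Section~\ref{sec:lowerr}.}
Jam links are joined only to one another, and to origins and destinations. A selector player can enter only at the first and leave only at the last. A player at level $h$ can enter and leave only at his own jam link.

Hubs lead from one level of the ladder to the next, and the root's second tree never leads back to a home link. So ladder players have only their intended routes. No destination of a selector player can be reached from a hub.

Inside the selector, contract each layer to a vertex. Each pointer's routes become one directed path. A child's path meets the part constructed before it in exactly one vertex. So the union of these paths is an oriented tree, in which the input layers have no incoming edges. The enforcer adds only forward connections between input layers, each through a barrier, together with his initial and final segments. Hence the network is acyclic.

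A directed path between two vertices of an oriented tree is unique. So a pointer who crosses no barrier must follow his own layers, using his own connections, and this gives an intended route. Barriers are reached only through input layers, which pointers of order at least $2$ cannot enter. Finally, if the enforcer leaves an input link for an output link, he can never return to his own routes. So he too has only intended routes.

\end{document}
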